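# The Size and Cost of Pretraining with Auxiliary Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A helper $h$ whose Hessian is $\delta$-close to that of an $L$-smooth non-convex target $f$ lets one replace $L$ by $\delta$ in the gradient complexity of finding a stationary point. Known methods consult the helper throughout the run. We determine what it takes to get the same gain from a model that is pretrained on $h$ once and then fine-tuned on any similar target. Let $n$ and $m$ be the noiseless gradient complexities without and with the helper, and let $w=\sqrt n+m$. In large dimension $d$, optimal fine-tuning from a model of $Q^d$ bits uses $\Theta(n)$ gradients for $Q\lesssim\sqrt{mw}$, $\Theta(nw/Q^2)$ gradients for $\sqrt{mw}\lesssim Q\lesssim w$, and $\Theta(m)$ gradients for $Q\gtrsim w$. If we count the helper calls made in pretraining instead of bits, the middle regime disappears: $(cw)^d$ calls give no speedup and $(Cw)^d$ calls give all of it. The lower bounds hold for all randomized algorithms and all encodings. Gradient noise multiplies every rate by the same factor.

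## 1 Introduction

**Motivation.** Chayti and Karimireddy (2024) study how to minimize a target $f$ with expensive gradients when a cheap helper $h$ satisfies $\|\nabla^2f-\nabla^2h\|\le\delta$. Their method AuxMOM converges as if $f$ were $\delta$-smooth, but all of its work on the helper has to be repeated for each new target. Pretraining is done only once. In their discussion, they ask whether this reusability can be combined with the speed of AuxMOM.

With no limit on resources it can, since the pretrained model could be a complete description of $h$. We therefore study the quantitative question:

> *How many bits must a pretrained model have, and how many helper calls must go into it, to achieve a given speedup on every similar target?*

**Contributions.**

- We determine the complexity of fine-tuning as a function of model size, up to universal constants in the rate and in the base of the exponential (Theorem 4.2). There are three regimes, and the rate can jump by a polynomial factor at each boundary.
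- We do the same for the number of helper calls in pretraining (Theorem 4.3). Here there is a single threshold.
- The matching algorithm, AuxTAB, moves between stored checkpoints. When $\delta$ is small, it attains the AuxMOM rate with about the square root of the number of entries in a grid tabulation of $\nabla h$.

**Related work.** Proximal steps on a bias-corrected similar function appear in Mairal (2013), Shamir et al. (2014) and Woodworth et al. (2023). AuxTAB precomputes such steps. Lower bounds under similarity in distributed optimization count communication rounds (Arjevani and Shamir, 2015; Patel et al., 2022). They do not address the size of a reusable summary.

The closest work is that of Pan et al. (2026a,b). They bound the number of stored solutions needed to warm-start projected gradient descent on a convex parametric family, tightly in the strongly convex case. There the task parameter is observed and the online method is fixed. Our targets are non-convex, range over an infinite-dimensional class and are seen only through an oracle. Both the stored object and the online method are arbitrary. Memory–query lower bounds (Marsden et al., 2022) restrict working memory, which we leave unlimited.

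Our proofs borrow several tools:

- Chains that reveal one coordinate at a time come from Carmon et al. (2020), and their stochastic version from Arjevani et al. (2023).
- Query bounds with preprocessing go back to Hellman (1980) and Yao (1990). We use the reduction to multi-instance games, as in Chung et al. (2020).
- Our coarse table adapts the approximation of convex bodies by Dudley (1974) and Bronshteyn and Ivanov (1975).
- A global warm start followed by local descent was used by Vavasis (1993).

## 2 General Framework

Let $f,h:\mathbb R^d\to\mathbb R$ be twice continuously differentiable. We call the pair *admissible* if the following assumptions hold.

**Assumption 2.1 (Smoothness and gap).** $\|\nabla^2f(x)\|\le L$ for all $x$, and $f(0)-f^\star\le F^0$, where $f^\star=\inf f$.

**Assumption 2.2 (Variance).** A target call at $x$ uses fresh randomness and returns an unbiased estimate of $\nabla f(x)$ with variance at most $\sigma^2$.

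**Assumption 2.3 (Hessian similarity).** $\|\nabla^2f(x)-\nabla^2h(x)\|\le\delta$ for all $x$, where $0\le\delta\le L$.

**Two-phase schemes.** An $(S,P,T)$-scheme consists of two algorithms. They know $d,L,F^0,\sigma,\delta,\varepsilon$ and may share a random seed.

1. The *pretrainer* makes at most $P$ adaptive helper calls, each returning $h(x)$ and $\nabla h(x)$ exactly. It has no access to $f$. It outputs a string of $S\ge1$ bits, the *model*.
2. The *fine-tuner* receives the model, makes at most $T$ adaptive target calls, and outputs $\hat x$.

For every admissible pair and oracle, we require $\|\nabla f(\hat x)\|^2\le\varepsilon$ with probability at least $2/3$. Let $T^\star(S,P)$ be the least $T$ for which a scheme exists. By $P=\infty$ we mean that the pretrainer knows $h$ completely. By $S=\infty$ we mean that it passes on everything it has seen.

**Notation.** We set

$$n=\frac{LF^0}{\varepsilon},\qquad m=\max\Big\{1,\frac{\delta F^0}{\varepsilon}\Big\},\qquad s=1+\frac{\sigma^2}{\varepsilon},\qquad w=\sqrt n+m .$$

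The symbols $O,\Omega,\Theta$ hide only universal constants.

**Baselines.** SGD ignores the helper and uses $O(sn)$ target calls (Ghadimi and Lan, 2013). AuxMOM with exact helper gradients uses $O(sm)$.

**Units.** Replace $f(x)$ by $(L/\varepsilon)f(\sqrt\varepsilon\,x/L)$, and similarly for $h$. This lets us assume $L=\varepsilon=1$ and $F^0=n$, which we do in Section 3 and in all proofs.

## 3 Algorithms

Fix a parameter $M\in[m,n]$ and put $\mu=M/n$ and $W=\sqrt n+M$. Then $\max\{\delta,1/n\}\le\mu\le1$. The pretrainer first subtracts an affine function from $h$ so that $h(0)=0$ and $\nabla h(0)=0$. Define

$$E_p(y)=h(y)+\mu\|y\|^2-\langle p,y\rangle .$$

A bias-corrected proximal step from $x$ minimizes $E_p$ for $p=2\mu x+\nabla h(x)-\nabla f(x)$. The current point and the target enter only through $p$, so we index a table by $p$.

Let $[\cdot]$ round scalars to $\mathbb Z$ and vectors to $d^{-1/2}\mathbb Z^d$. In both cases the error is at most $1/2$. Let $A$ be a large universal constant. Each table has one checkpoint $y_p$ for every $p$ in a fixed net $\mathcal N$ of the ball of radius $AW$ about the origin. For each $y$ in $Y=\{0\}\cup\{y_p:p\in\mathcal N\}$, the model stores $y$, $[h(y)]$ and $[\nabla h(y)]$.

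**Fine table.** Let $\mathcal N$ be a $1$-net. Start with all $y_p=0$ and apply these rules until neither applies:

- If $\|\nabla E_p(y_p)\|>3$, set $y_p\leftarrow[y_p-\nabla E_p(y_p)/4]$.
- If $E_p(y_{p'})<E_p(y_p)-1$ for some $p'$, set $y_p\leftarrow y_{p'}$.

The second rule removes any need for global minimization.

**Coarse table.** Let $\mathcal N$ be an $\eta$-net with $\eta=\sqrt{W/M}$, and put $\lambda=W/n$. Let $y_p$ be the rounding of a global minimizer of $E_p+\frac\lambda2\|\cdot\|^2$.

**Algorithm 1: AuxTAB.** Every gradient estimate averages $\lceil s\rceil$ target calls. Set $x_0=0$ and $K=\lceil M\rceil$.

1. For $t=0,\dots,K-1$, estimate $\nabla f(x_t)$ by $g_t$ and put $\hat p_t=2\mu x_t+[\nabla h(x_t)]-g_t$.
   - *Fine:* choose $p_t\in\mathcal N$ within distance $1$ of $\hat p_t$ and set $x_{t+1}=y_{p_t}$. If there is none, set $p_t=\hat p_t$ and $x_{t+1}=x_t$.
   - *Coarse:* set $p_t=\hat p_t$, and let $x_{t+1}$ minimize $[h(y)]+\mu\|y\|^2-\langle p_t,y\rangle$ over $Y$.
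2. Produce the output.
   - *Fine:* return a uniformly random one of $x_1,\dots,x_K$.
   - *Coarse:* draw $\bar x$ uniformly from $x_0,\dots,x_{K-1}$. Run $K'=\lceil1/\mu\rceil$ SGD steps on $f$ from $\bar x$ with step size $1/16$. Return a uniformly random one of the $K'$ points queried.

## 4 Results

All proofs are in Appendix B.

**Theorem 4.1 (AuxTAB).** *Let $d\ge n\ge2$ and $M\in[m,n]$. After a constant rescaling of $\varepsilon$ and $M$, AuxTAB is a scheme with*

- *$S,P\le O(W)^d$ and $T=O(sM)$ for the fine table;*
- *$S\le O(\sqrt{MW})^d$, $P=\infty$ and $T=O(s(M+n/M))$ for the coarse table.*

The next two theorems show that SGD and these two tables together are optimal. In both, $0<c<1<C$ are universal constants, and we assume

$$n\ge C,\qquad d\ge C\,s\,n^3\log n .\tag{1}$$

### 4.1 The size of the model

**Theorem 4.2.** *Assume (1) and let $Q=S^{1/d}$. Then*

$$T^\star(S,\infty)=\begin{cases}\Theta(sn)&\text{if } Q\le c\sqrt{mw},\\[2pt] \Theta(snw/Q^2)&\text{if } C\sqrt{mw}\le Q\le cw,\\[2pt] \Theta(sm)&\text{if } Q\ge Cw.\end{cases}$$

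**Two jumps.** Suppose $1\ll m\ll\sqrt n$. As $Q$ crosses $\sqrt{mw}$, the complexity drops from $sn$ to $sn/m$. It then decays like $Q^{-2}$ until it reaches $s\sqrt n$. As $Q$ crosses $w$, it drops again, to $sm$. For $m\ge\sqrt n$ the two thresholds have the same order.

**Sanity checks.** For $\delta=L$ we have $m=n$, and no model helps. For $\delta=0$ the target is a linear tilt of $h$, and one exact target gradient identifies it. Even then, any speedup beyond a constant requires $(c\,n^{1/4})^d$ bits, and the full speedup requires $(c\,n^{1/2})^d$ bits.

### 4.2 The cost of pretraining

**Theorem 4.3.** *Assume (1). If $P\le(cw)^d$, then $T^\star(\infty,P)=\Theta(sn)$. If $S,P\ge(Cw)^d$, then $T^\star(S,P)=\Theta(sm)$.*

So the smaller models of the middle regime save storage, but building one takes as many helper calls as building the fine table, up to the constant in the base. For comparison, a grid of spacing $\sqrt\varepsilon/L$ in the ball of radius $F^0/\sqrt\varepsilon$ has $\Theta(n)^d$ points. When $\delta\le\sqrt{L\varepsilon/F^0}$, the threshold is only $\Theta(\sqrt n)^d$.

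**Note.** The lower bounds $\Omega(sn)$ and $\Omega(snw/Q^2)$ still hold if every target call also returns $\nabla f(x)-\nabla h(x)$ exactly. They therefore cover perfectly correlated helper noise ($\sigma_{f-h}=0$), provided that online helper calls are counted.

### 4.3 Idea of the lower bounds

The helper hides an independent hard chain in each of exponentially many cells. The difference $f-h$ selects one cell and leaves no stationary point elsewhere. A model with far fewer bits than there are cells is of no use for the selected chain.

A chain of depth $\kappa$ can create unwanted stationary points at the boundary of its cell, and this limits the number of cells. We fit $\Omega(n^{3/4}/\sqrt\kappa)^d$ cones when the selection is by a linear tilt. We fit $\Omega(n/\kappa)^d$ balls when the selection may use curvature $1/\kappa$.

We also need a long chain to have small depth. We cut it into stages of length $\kappa\approx1/\delta$. When a stage is completed, its contribution to $h$ switches off and $f-h$ takes over the decrease. The chain then has length $\Theta(n)$ but changes $h$ by only $O(n/m)$. Putting $\kappa=n/m$ in the two counts gives the threshold $\sqrt{mw}$.

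## 5 Discussion

**What is not determined.** We do not resolve the constant-factor windows around the thresholds, and we have not optimized the dimension in (1). The upper bounds use exact helper calls and succeed with constant probability. By Markov's inequality, the lower bounds also apply to the criterion $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon/3$.

**Practical models.** The tables are exponentially large, and their role is to show that the lower bounds are tight. A worst-case speedup from a model of realistic size needs further assumptions, for example on the structure of $h$ or on the dimension of the family of targets.

## 6 Conclusion

The speed of AuxMOM can be made reusable across all Hessian-similar targets. The price, both in bits and in helper calls, is $\Theta(\sqrt{LF^0/\varepsilon}+\delta F^0/\varepsilon)^d$. When $\delta$ is small, a partial speedup is possible with fewer bits, but not with fewer helper calls.

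## Appendix A: Basic lemmas

**Lemma A.1.** *A ball of radius $R$ in $\mathbb R^k$ contains an $\eta$-separated set of size at least $(R/\eta)^k$. If $\eta\le R$, it contains an $\eta$-net of size at most $(3R/\eta)^k$. The unit sphere contains an $\eta$-separated set of size at least $\eta^{-(k-1)}$.*

*Proof.* For the ball, take a maximal separated set and compare volumes. For the sphere, lift a separated subset of the unit ball of $\mathbb R^{k-1}$ to a hemisphere. ∎

**Lemma A.2.** *If $g\ge0$ and $\|\nabla^2g\|\le\Lambda$ everywhere, then $\|\nabla g\|^2\le2\Lambda g$.*

*Proof.* We have $0\le g(x-\nabla g(x)/\Lambda)\le g(x)-\|\nabla g(x)\|^2/(2\Lambda)$. ∎

**Lemma A.3.** *For unit vectors $a,b$ and $t\ge0$, $\|ta-b\|\ge\|a-b\|/2$.*

*Proof.* We have $\|a-b\|\le\|ta-b\|+|t-1|$ and $|t-1|\le\|ta-b\|$. ∎

## Appendix B: Missing proofs

### B.1 Analysis of AuxTAB (Theorem 4.1)

Write $r=f-h$. This function is $\mu$-smooth, and $\|\nabla r(0)\|=\|\nabla f(0)\|\le\sqrt{2n}$ by Lemma A.2. The helper is $2$-smooth, so $E_p$ is $4$-smooth.

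**Lemma B.1.** *If $p=2\mu x-\nabla r(x)-e$, then for all $y$,*

$$f(y)-f(x)+\frac\mu4\|y-x\|^2-\frac{\|e\|^2}\mu\ \le\ E_p(y)-E_p(x)\ \le\ f(y)-f(x)+2\mu\|y-x\|^2+\frac{\|e\|^2}\mu .$$

*Proof.* The middle expression equals

$$f(y)-f(x)+\mu\|y-x\|^2+\langle e,y-x\rangle-\big(r(y)-r(x)-\langle\nabla r(x),y-x\rangle\big).$$

The last bracket is at most $\frac\mu2\|y-x\|^2$ in absolute value. Also $|\langle e,y-x\rangle|\le\frac\mu4\|y-x\|^2+\|e\|^2/\mu$. ∎

**Size and cost of the tables.** Apply Lemma B.1 with $x=0$. It shows that every $E_p$ is coercive and that, for $\|p\|\le AW$,

$$E_p(y)\ge\|y\|^2/(4n)-O(n^3).\tag{2}$$

In the first rule of the fine table, let $g=\nabla E_p(y_p)$ and let $v$ be the displacement. The change in $E_p$ is at most

$$\langle g,v\rangle+2\|v\|^2=-\|g\|^2/8+2\|v+g/4\|^2\le-5/8 .$$

The second rule decreases $E_p$ by more than $1$. By (2), each entry is updated $O(n^3)$ times, with at most one helper call per update. At termination,

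$$\|\nabla E_p(y_p)\|\le3,\qquad E_p(y_p)\le\min_YE_p+1 .\tag{3}$$

In both tables, each $y_p$ lies within $1/2$ of a point where $E_p\le0$. Hence $\|y_p\|=O(n^2)$ by (2), and an entry takes $O(d\log(dn))$ bits. Since $d\ge n$, factors polynomial in $n$ and $d$ are $O(1)^d$. Lemma A.1 now gives the stated bounds on $S$ and $P$.

**Lemma B.2 (Accuracy of the coarse table).** *If $y^*$ minimizes $E_p$ and $\|p+\lambda y^*\|\le AW$, then $\min_YE_p\le E_p(y^*)+2/\mu$.*

*Proof.* Choose $p'\in\mathcal N$ within $\eta$ of $p+\lambda y^*$. The function $E_{p'}+\frac\lambda2\|\cdot\|^2$ is $6$-smooth, so $y_{p'}$ minimizes it up to an error of $1$. Compare its values at $y_{p'}$ and $y^*$. With $v=y_{p'}-y^*$, this gives

$$E_p(y_{p'})-E_p(y^*)\le1+\langle p'-p-\lambda y^*,v\rangle-\frac\lambda2\|v\|^2\le1+\frac{\eta^2}{2\lambda}\le\frac2\mu .\qquad∎$$

**Progress of the iterates.** Put $e_t=2\mu x_t-\nabla r(x_t)-p_t$. Then $\|e_t\|\le\|g_t-\nabla f(x_t)\|+3/2$, so $\mathbb E\|e_t\|^2\le7$. The event $\mathcal E=\{\sum_{t<K}\|e_t\|^2\le70K\}$ thus has probability at least $9/10$. We work on this event.

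Let $\Delta_t=E_{p_t}(x_t)-E_{p_t}(x_{t+1})+1$. In both variants $\Delta_t\ge0$, because $x_t\in Y$. Sum the left inequality of Lemma B.1 and use $K\le2M$. For every $k\le K$,

$$f(x_k)-f^\star+\sum_{t<k}\Big(\Delta_t+\frac\mu4\|x_{t+1}-x_t\|^2\Big)\le n+K+\frac{70K}\mu\le143n .\tag{4}$$

**The iterates stay in range.** By (4) and Cauchy–Schwarz, $\|x_t\|^2=O(Kn/\mu)=O(n^2)$. Hence

$$\|p_t\|\le3\mu\|x_t\|+\sqrt{2n}+\|e_t\|=O(W),$$

and also $\|\hat p_t\|=O(W)$. If $y^*$ minimizes $E_{p_t}$, Lemma B.1 gives

$$\frac\mu4\|y^*-x_t\|^2\le f(x_t)-f^\star+\|e_t\|^2/\mu=O(n).$$

As $\mu\ge1/n$, we get $\|y^*\|=O(n)$ and $\|p_t+\lambda y^*\|=O(W)$.

None of the constants in this paragraph depends on $A$, so we can choose $A$ larger than all of them. Then the fine variant always finds a net point, and Lemma B.2 applies at every coarse step.

**Fine output.** We have

$$\nabla E_{p_t}(x_{t+1})=\nabla f(x_{t+1})-\nabla r(x_{t+1})+\nabla r(x_t)+2\mu(x_{t+1}-x_t)+e_t .$$

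By (3), $\|\nabla f(x_{t+1})\|\le3+3\mu\|x_{t+1}-x_t\|+\|e_t\|$. By (4), the average of the squares is $O(1+\mu n/K)=O(1)$.

**Coarse output.** Define $\Gamma(x)=\sup_y\{f(x)-f(y)-2\mu\|y-x\|^2\}$. By Lemma B.2, $E_{p_t}(x_{t+1})\le\min E_{p_t}+3/\mu$. The right inequality of Lemma B.1 then gives

$$\Gamma(x_t)\le\Delta_t+(3+\|e_t\|^2)/\mu .$$

By (4), the average of $\Gamma(x_t)$ over $t<K$ is $O(1/\mu)$.

Now condition on the run up to the choice of $\bar x$. Let $x'$ be the final SGD iterate, and let $\Sigma$ be the expected sum of $\|\nabla f\|^2$ over the $K'$ queried points. Smoothness, Cauchy–Schwarz and $\mu K'\le2$ give

$$\mathbb Ef(x')\le f(\bar x)-\frac\Sigma{32}+\frac{K'}{512},\qquad 2\mu\,\mathbb E\|x'-\bar x\|^2\le\frac{\Sigma+K'}{64}.$$

Thus $\Gamma(\bar x)\ge(\Sigma-2K')/64$, which implies $\Sigma/K'\le64\mu\Gamma(\bar x)+2$.

In both variants, $\mathbb E[\|\nabla f(\hat x)\|^2\mid\mathcal E]=O(1)$. By Markov's inequality, $\|\nabla f(\hat x)\|^2\le C'$ with probability at least $2/3$, for a universal $C'\ge1$. Running the method with $\varepsilon/C'$ and $C'M$ proves Theorem 4.1. ∎

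### B.2 A long chain of small depth

Fix $\nu\ge256$, a power of two $\kappa\ge1$, and an integer $J\ge1$ with $J\kappa\le\nu$. We use three fixed smooth functions:

- $\rho(v)=\sqrt{1+\|v\|^2}$, whose gradient and Hessian have norm at most $1$.
- A non-increasing $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and lies in $(0,1)$ between. Put $K_\psi=\sup|\psi'|\ge1$.
- A non-increasing $\chi$ that is constant on $(-\infty,1/2]$, vanishes on $[4,\infty)$, and has $\chi'\le-1$ on $[1,3]$.

The functions $\psi(\|v\|)$, $\psi(\|v\|-1)$ and $\chi(\|v\|)$ are constant near $v=0$. So they are smooth, with gradient and Hessian of norm $O(1)$ in every dimension.

**Links and keys.** There are $J$ stages, each with $I=\kappa+\log_2\kappa\le2\kappa$ links. Link $i$ has scale $\ell_i=\max\{1,2^{i-\kappa}\}$. Thus $\ell_{i+1}\le2\ell_i$, $\ell_I=\kappa$ and $\sum_i\ell_i\le3\kappa$. We call the links $i\le\kappa$ *short* and link $I$ the *exit*.

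Link $(j,i)$ has its own block of variables $y_{ji}\in\mathbb R^D$, where $D$ is fixed in B.4. It also has a *key* $u_{ji}$, equal to $6$ times a standard basis vector. Write $U$ for the list of keys, and put

$$v_{ji}=y_{ji}/\ell_i,\qquad t_{ji}=\|v_{ji}-u_{ji}\|,\qquad t_{j0}=0 .$$

A point *hits* the link if $t_{ji}\le4$. Distinct keys are more than $8$ apart, so a fixed point hits a link for at most one of its $D$ possible keys.

**The functions.** Define

$$q_{ji}=\rho(v_{ji}-u_{ji})-\rho(v_{ji})-6\in[-12,0],\qquad \Pi_j=\sum_{i=1}^I\ell_i\,\psi(t_{j,i-1})\,q_{ji},$$

$$Z_j=\sum_{l<j}\big(1-\psi(t_{lI})\big)+\mathbf 1_{j<J}\,\psi(t_{jI}-1),\qquad\gamma_j=\psi(1+Z_j),$$

$$V=\sum_{j,i}\ell_i\,\rho(v_{ji}),\qquad G_U=\sum_j\gamma_j\Pi_j,\qquad B_U=-A_0\kappa\sum_{j<J}\chi(t_{jI}).$$

The universal constant $A_0$ is chosen below. Note that $V$ does not depend on the keys, and that $B_U=0$ when $J=1$.

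Stage $j$ is *active* if $Z_j<1$. This requires $t_{lI}<2$ for all $l<j$ and, if $j<J$, also $t_{jI}>2$. Hence at most one stage is active at any point. The gate $\gamma_j$ of an inactive stage vanishes with all its derivatives.

**Lemma B.3.** *For a suitable $A_0$:*

1. *$-36\kappa\le G_U\le0$, $\|\nabla G_U\|=O(\sqrt\kappa)$ and $\|\nabla^2G_U\|=O(1)$.*
2. *$|B_U|=O(\nu)$ and $\|\nabla^2B_U\|=O(1/\kappa)$.*
3. *If $\|\nabla(V+G_U+B_U)(y)\|\le1/2$, then $y$ hits every exit.*

*Proof.* (1) The range of $G_U$ follows from $-36\kappa\le\Pi_j\le0$. Since $\ell_{i+1}\le2\ell_i$, the gradient of $\Pi_j$ in each block is $O(1)$, so $\|\nabla\Pi_j\|=O(\sqrt\kappa)$. Its Hessian is block tridiagonal with blocks of norm $O(1)$, so it has norm $O(1)$.

The function $Z_j\ge0$ is a sum of functions of distinct exit blocks, which have scale $\kappa$. So $\|\nabla^2Z_j\|=O(\kappa^{-2})$. Lemma A.2 gives $\|\nabla Z_j\|=O(1/\kappa)$ wherever $Z_j<1$. Therefore $\|\nabla\gamma_j\|=O(1/\kappa)$ and $\|\nabla^2\gamma_j\|=O(\kappa^{-2})$.

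The product rule proves (1). It also bounds the gradient of $G_U$ in each single block by a universal constant $C_0$. We set $A_0=C_0+2$.

(2) This follows from $J\kappa\le\nu$ and the fact that $\nabla^2B_U$ is block diagonal.

(3) If $t_{jI}\in[1,3]$ for some $j<J$, the gradient in that block has norm at least $A_0-C_0-1=1$. So this does not occur.

Suppose that some exit has $t_{jI}>3$, and take the first such $j$. Then $t_{lI}<1$ for all $l<j$, so $G_U=\Pi_j$ near $y$. Let $i$ be the first index with $t_{ji}>1$, so that $\psi(t_{j,i-1})=1$. As a function of $y_{ji}$ alone, $V+G_U+B_U$ equals a constant plus

$$\ell_i\sqrt{1+t_{ji}^2}+\begin{cases}\ell_{i+1}\,q_{j,i+1}\,\psi(t_{ji})&\text{if } i<I,\\ -\mathbf 1_{j<J}\,A_0\kappa\,\chi(t_{ji})&\text{if } i=I.\end{cases}$$

The second term is non-decreasing in $t_{ji}$. So the gradient in this block has norm at least $t_{ji}/\sqrt{1+t_{ji}^2}>1/2$, a contradiction. ∎

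### B.3 Selecting a cell

An *address system* on $\mathbb R^k$ consists of a finite set $\mathcal A$ and smooth functions $h_0$ and $r_a,\phi_a$ for $a\in\mathcal A$. Each $\phi_a$ takes values in $[0,1]$. The cells $\Omega_a=\{\phi_a>0\}$ are pairwise disjoint, and $\phi_a$ vanishes with all its derivatives outside $\Omega_a$. We require:

- **(a)** $\|\nabla^2h_0\|=O(1)$, $\|\nabla\phi_a\|=O(\kappa^{-1/2})$, and $\|\nabla^2r_a\|,\|\nabla^2\phi_a\|=O(1/\kappa)$.
- **(b)** $(h_0+r_a)(0)-\inf(h_0+r_a)=O(\nu)$.
- **(c)** For all $a,b\in\mathcal A$ and $\theta\in[-36\kappa,0]$: if $\phi_b(z)<1$, then $\|\nabla(h_0+r_b+\theta\phi_a)(z)\|\ge1$.

**Lemma B.4.** *There are systems with $|\mathcal A|\ge Q_0^{k-1}$ of the following three types.*

| Type | $Q_0$ | Restriction | $r_a$ linear |
|---|---|---|---|
| Balls | $\nu/(144K_\psi\kappa)$ | none | no |
| Cones | $\nu^{3/4}/(16\sqrt\kappa)$ | $\kappa\ge\sqrt\nu$ | yes |
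| Needles | $\sqrt\nu/16$ | (c) is asserted only for $a=b$ | yes |

*Proof.* **Balls.** Let $R=36K_\psi\kappa$. By Lemma A.1, take a $4R$-separated set $\mathcal A$ in the ball of radius $\nu$. Put

$$h_0=0,\qquad r_a(z)=3R\,\rho\big((z-a)/R\big),\qquad\phi_a(z)=\psi(\|z-a\|/R).$$

Property (a) is immediate, and the gap in (b) is at most $3\nu$. If $\phi_b(z)<1$, then $\|z-b\|>R$ and $\|\nabla r_b(z)\|>3/\sqrt2>2$. Since $\|\theta\nabla\phi_a\|\le1$, property (c) follows.

**Cones and needles.** Let $\beta=\sqrt\nu$ and $R=36K_\psi\nu$. Let $\alpha=4\sqrt\kappa\,\nu^{-3/4}$ for cones and $\alpha=4/\sqrt\nu$ for needles. In both cases $\alpha\le1$ and $R\alpha\ge\sqrt\kappa$. By Lemma A.1, take a $4\alpha$-separated set $\mathcal A$ on the unit sphere. With $\hat z=z/\|z\|$, define

$$\omega(t)=(\beta-2)\big(1-\psi(t/\beta)\big)+2\big(1-\psi(t/(2R))\big),\qquad h_0(z)=\int_0^{\|z\|}\omega(t)\,dt,$$

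$$r_a(z)=-\beta\langle a,z\rangle,\qquad\phi_a(z)=\big(1-\psi(\|z\|/R)\big)\,\psi\big(\|\hat z-a\|/\alpha\big).$$

Both $h_0$ and $\phi_a$ vanish near the origin. The eigenvalues of $\nabla^2h_0$ are $\omega'(t)$ and $\omega(t)/t$ at $t=\|z\|$, and both are $O(1)$. The first two derivatives of $z\mapsto\hat z$ have norms at most $1/\|z\|$ and $O(\|z\|^{-2})$. Hence $\|\nabla\phi_a\|\le2K_\psi/(R\alpha)$ and $\|\nabla^2\phi_a\|=O((R\alpha)^{-2})$, which proves (a).

For (b), the value at the origin is $0$, and

$$h_0+r_a\ge-\int_0^\infty(\beta-\omega(t))\,dt\ge-2\beta^2-8R .$$

For (c), put $g=\nabla(h_0+r_b)(z)=\omega(\|z\|)\hat z-\beta b$. The radial component of $\theta\nabla\phi_a$ always has norm at most $36\kappa K_\psi/R\le1$. If $\phi_b(z)<1$, one of two cases holds.

*Case 1: $z=0$, or $\|\hat z-b\|<\alpha$ and $\|z\|<2R$.* Here $\omega\le\beta-2$, so $\|g\|\ge2$. The point lies in no cell other than $\Omega_b$, and $\nabla\phi_b(z)$ is radial or zero. This gives (c).

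*Case 2: $z\ne0$ and $\|\hat z-b\|\ge\alpha$.* Lemma A.3 gives $\|g\|\ge\beta\alpha/2$.

For cones, this bound equals $2\sqrt\kappa\,\nu^{-1/4}$, while

$$\|\theta\nabla\phi_a\|\le\frac{2\kappa}{\nu\alpha}=\tfrac12\sqrt\kappa\,\nu^{-1/4}.$$

The difference is at least $1$ because $\kappa\ge\sqrt\nu$.

For needles, $\|g\|\ge2$. Let $b_\perp=b-\langle b,\hat z\rangle\hat z$. The tangential component of $g$ is $-\beta b_\perp$. The angular factor of $\phi_b$ is non-decreasing in $\langle b,\hat z\rangle$, and $\theta\le0$. So the tangential component of $\theta\nabla\phi_b$ is also a nonnegative multiple of $-b_\perp$, and adding it cannot shorten $g$. The radial component shortens it by at most $1$. ∎

### B.4 The hard instances

Write $x=(z,y)$. Draw independent uniform key lists $U_a$ for $a\in\mathcal A$, and an independent uniform address $b\in\mathcal A$. Set

$$h(x)=h_0(z)+V(y)+\sum_{a\in\mathcal A}\phi_a(z)\,G_{U_a}(y),\qquad f(x)=h(x)+r_b(z)+B_{U_b}(y).\tag{5}$$

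For needles, keep only the term $a=b$ in the sum. For balls and cones, $h$ is independent of $b$.

**Stationary points.** Suppose $\|\nabla f(x)\|\le1/2$. The $z$-gradient has the form in (c), so $\phi_b(z)=1$. The $y$-gradient is then that of $V+G_{U_b}+B_{U_b}$. By Lemma B.3, $x$ hits every exit of $U_b$. We call any output that hits all these exits *winning*.

**The oracle.** Suppose $z\in\Omega_a$ for a term $a$ of the sum, and stage $j$ is active for $U_a$. Let $i-1$ be the largest index of a link that $x$ hits in this stage, or $0$ if there is none. If $i\le\kappa$, put

$$\zeta(x)=\nabla\big(\phi_a\,\gamma_j\,\psi(t_{j,i-1})\,q_{ji}\big)(x),$$

where the indices are held fixed and the keys are those of $U_a$. In all other cases put $\zeta(x)=0$. Each of the four factors is $O(1)$ and has gradient $O(1)$, so $\|\zeta\|=O(1)$. The oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$ and returns

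$$\nabla f(x)+(\xi/\pi-1)\,\zeta(x).$$

This estimate is unbiased. We also let the oracle return $\nabla(f-h)(x)$ exactly.

**Admissibility.** Use Lemma B.3, properties (a) and (b), and the fact that $V$ is $1$-smooth and minimal at $0$. They give a universal $C_1\ge1$ such that

$$\|\nabla^2f\|\le C_1,\qquad f(0)-f^\star\le C_1\nu,\qquad\|\nabla^2(f-h)\|\le C_1/\kappa,$$

and the variance is at most $C_1(1/\pi-1)$. Choose

$$\nu=\frac n{4C_1^2},\qquad\frac1\pi=1+\frac{\sigma^2}{4C_1}=\Theta(s).$$

Now rescale both functions by $g\mapsto4C_1\,g(\cdot/(2C_1))$. This doubles gradients and divides Hessians by $C_1$. The rescaled pair is admissible provided that

$$\delta\kappa\ge1,\qquad\text{or}\qquad J=1\text{ and }r_b\text{ is linear}.\tag{6}$$

In the second case $f-h$ is linear. Under (6), every scheme therefore yields a winning output for (5) with probability at least $2/3$.

**Dimensions.** Put

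$$T_0=\Big\lfloor\frac{J\kappa}{20\pi}\Big\rfloor,\qquad D=20JI(T_0+1),\qquad k=d-JID .$$

We have $JID=O(sn^3)$ and $Q_0\le n$. By (1), the number $N=|\mathcal A|$ of cells satisfies

$$N\ge Q_0^d\,n^{-JID-1}\ge10(T_0+1)(Q_0/2)^d .\tag{7}$$

### B.5 What the fine-tuner can learn

**Lemma B.5 (One cell).** *Fix $b$ and all $U_a$ with $a\ne b$, and let $U_b$ be uniform. An algorithm that is independent of $U_b$ and makes at most $T_0$ calls wins with probability at most $1/10$.*

*Proof.* We reveal the keys of $U_b$ gradually. At any time the first $k_j$ keys of stage $j$ are revealed, starting from $k_j=0$. Call a point *clean* if it hits no unrevealed link of $U_b$.

Near a clean point, each cutoff $\psi(t)$, $\psi(t-1)$ and $\chi(t)$ of an unrevealed link is zero. So the revealed keys determine $B_{U_b}$ and all gates near that point.

An unrevealed key can then affect the answer only in the following situation: $z\in\Omega_b$, some stage $j$ with $k_j<I$ is active, and either $k_j=0$ or link $(j,k_j)$ is hit. The only such key is $u_{ji}$ with $i=k_j+1$. It enters only through the term

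$$\phi_b\,\gamma_j\,\ell_i\,\psi(t_{j,i-1})\,q_{ji}.$$

If this link is short, then $\zeta$ is exactly the gradient of this term, and the term cancels from the answer when $\xi=0$. In this situation we reveal $u_{ji}$, unless the link is short and $\xi=0$. The answer to a clean query is then a function of $x$, $\xi$ and the revealed keys.

Consider a modified game that applies these rules to every query, treating unrevealed links as not hit. Its decisions depend only on the revealed keys, the coins $\xi$ and the algorithm's randomness. Given the history, the unrevealed keys therefore remain independent and uniform.

In the modified game, each query and the output fail to be clean with probability at most $JI/D$ each. So all of them are clean except with probability $JI(T_0+1)/D=1/20$. When all are clean, the two games coincide.

A clean winning output requires every exit to be revealed, and hence all $J\kappa$ short links. Each short link needs its own call with $\xi=1$. By Markov's inequality this has probability at most $\pi T_0/(J\kappa)\le1/20$. ∎

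**Lemma B.6 (Many cells).** *Assume (1) and (6).*

1. *For balls or cones, $S\le(Q_0/2)^d$ implies $T^\star(S,\infty)=\Omega(sJ\kappa)$.*
2. *For balls or needles, $P\le(Q_0/2)^d$ implies $T^\star(\infty,P)=\Omega(sJ\kappa)$.*

*Proof.* Since $T_0+1=\Omega(sJ\kappa)$, it suffices to rule out a scheme with $T\le T_0$. Given such a scheme, fix its seed so that it wins on the random instance with probability at least $2/3$.

(1) The model is now a function $\tau(\mathbf U)\in\{0,1\}^S$ of $\mathbf U=(U_a)_a$. For any string $\tau$, let $\mathsf p(\mathbf U,\tau)$ be the probability, over $b$ and the oracle noise, that the fine-tuner wins when given $\tau$. By Jensen's inequality,

$$(2/3)^S\le\mathbb E\big[\mathsf p(\mathbf U,\tau(\mathbf U))^S\big]\le\sum_{\tau\in\{0,1\}^S}\mathbb E\big[\mathsf p(\mathbf U,\tau)^S\big].$$

For a fixed $\tau$, the last expectation is the probability of winning $S$ successive runs that share $\mathbf U$ and use independent addresses and noise.

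After each run, expose the key lists of its address and of all cells it queried. There are at most $T_0+1$ of these. Together with the address and the noise, they determine the run and its outcome. So the unexposed lists remain independent and uniform.

By (7), the next address is already exposed with probability at most $S(T_0+1)/N\le1/10$. Otherwise Lemma B.5 applies. Each run thus wins with conditional probability at most $1/5$. This gives $(2/3)^S\le(2/5)^S$, a contradiction.

(2) For balls, the pretrainer's transcript is determined by the key lists of the at most $P$ cells it queries, and the other lists remain independent and uniform. The address $b$ is among the queried cells with probability at most $P/N$.

For needles, run the pretrainer on $h_0+V$. This transcript is independent of $(b,U_b)$. It agrees with the true transcript unless one of its queries has $z\in\Omega_b$, which has probability at most $P/N$.

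In both cases, Lemma B.5 and (7) bound the winning probability by $P/N+1/10\le1/5$, a contradiction. ∎

### B.6 Proofs of Theorems 4.2 and 4.3

We take $c$ sufficiently small and then $C$ sufficiently large. In the middle regime of Theorem 4.2 we have $m\le(c/C)^2w\le w/2$, and therefore $w\le2\sqrt n$.

**Upper bounds.** SGD gives $O(sn)$. The fine table with $M=m$ gives $O(sm)$ when $S,P\ge(Cw)^d$.

In the middle regime, use the coarse table with $M=Q^2/(C^2w)\in[m,\sqrt n]$. Then $W\le2w$, so the model has at most $O(Q/C)^d\le S$ bits. Since $M\le n/M$, the number of target calls is $O(sn/M)=O(snw/Q^2)$.

**Lower bound for $Q\le c\sqrt{mw}$.** We apply Lemma B.6(1) with $J\kappa\ge\nu/2$ and $Q_0=\Omega(\sqrt{mw})$. The parameters depend on $\delta$.

If $\delta\le2/\nu$, then $m=O(1)$. Use cones with $J=1$ and $\kappa\in(\nu/2,\nu]$. Then $Q_0\ge\nu^{1/4}/16=\Omega(\sqrt{mw})$.

If $\delta>2/\nu$, take

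$$\kappa\in[1/\delta,2/\delta),\qquad J=\lfloor\nu/\kappa\rfloor .\tag{8}$$

Then (6) holds and $\kappa=\Theta(n/m)$. There are two subcases.

- If $\kappa\ge\sqrt\nu$, then $w=\Theta(\sqrt n)$. Cones give $Q_0=\Theta(n^{1/4}\sqrt m)=\Theta(\sqrt{mw})$.
- If $\kappa<\sqrt\nu$, then $w=\Theta(m)$. Balls give $Q_0=\Theta(m)=\Theta(\sqrt{mw})$.

**Lower bound in the middle regime.** Use cones with $J=1$, and let $\kappa$ be the largest power of two not exceeding $\nu^{3/2}/(32Q)^2$. Since $n^{1/4}\le Q\le2c\sqrt n$, we have $\sqrt\nu\le\kappa\le\nu$. Also $Q_0\ge2Q$. Lemma B.6(1) gives $\Omega(s\kappa)=\Omega(snw/Q^2)$.

**Lower bound for $P\le(cw)^d$.** If $m\le\sqrt n$, use needles with $J=1$ and $\kappa\in(\nu/2,\nu]$. If $m>\sqrt n$, then $\delta>2/\nu$, and we use balls with (8). In both cases $Q_0=\Omega(w)$ and $J\kappa\ge\nu/2$. Lemma B.6(2) gives $\Omega(sn)$.

**Lower bound $\Omega(sm)$ for all $S$ and $P$.** This is the usual bound for $\delta$-smooth functions (Arjevani et al., 2023). We derive it here for our success criterion and dimension.

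Suppose first that $m$ exceeds a large constant. Every $\delta$-smooth target with gap at most $F^0$ is admissible together with $h=0$, and the fine-tuner can compute the model of $h=0$ by itself. So any scheme yields a scheme with $S=1$ for the parameters $(L',\delta')=(\delta,0)$. These parameters have $n'=m$, and $Q=1$ lies in their first regime. The bound proved above gives $T=\Omega(sm)$.

If $m=O(1)$, let $u$ be a unit vector and take $h(x)=\|x\|^2/2$ and $f_\pm(x)=\|x\mp2u\|^2/2$. Add Gaussian noise of variance $\sigma^2$ along $u$. The sets $\{\|\nabla f_\pm\|\le1\}$ are disjoint, so the two output laws must be at total variation distance at least $1/3$. This forces $T\ge1$. For $\sigma>0$, each call contributes Kullback–Leibler divergence $8/\sigma^2$, so Pinsker's inequality gives $T\ge\sigma^2/36$. Hence $T=\Omega(s)=\Omega(sm)$. ∎
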